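# Identifiable modules in bidimensionally linked matrices with small cohorts and large total rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidimensional linked matrix factorization writes a platform-by-cohort array as a sum of low-rank modules. The module ranks are known to be identifiable when rank is additive on every submatrix formed from whole blocks. This fails as soon as one cohort has fewer subjects than active factors. We study what remains identifiable for generic factors with arbitrary supports. We assume throughout that the scores on each platform are linearly independent and that their span can be read from that platform's signal. We prove that any two module structures generate either equivalent or singular laws, and we give an exact criterion in terms of a dual linked matrix. Every structure is equivalent to an explicit *skeleton*. If the scores on any two platforms are linearly independent, or if every block carries fewer factors than it has subjects, then the identifiable features of a structure are exactly the functions of its skeleton. An example shows that some such condition is needed. We compute the skeleton without enumerating modules. The running time is polynomial in the first case if few cohorts are small, and in the second if block ranks are at most a fixed fraction, below one, of the cohort sizes. If every block rank is below half the smaller block dimension, the structure itself is recovered in polynomial time, even when its total rank exceeds both matrix dimensions. The constant one half is sharp.

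*Keywords*: bidimensional linked matrix factorization; data integration; generic subspaces; identifiability; model equivalence.

## 1 Introduction

Integrative factorizations describe which sources of variation are common to which data sets. JIVE separates joint from individual variation (Lock et al., 2013), and later methods allow sharing by any subset of views (Gaynanova and Li, 2019; Prothero et al., 2024). BIDIFAC and BIDIFAC+ treat several platforms and several cohorts at once (Park and Lock, 2020; Lock et al., 2022). Their scientific output is a list of *modules*, each with a set of platforms, a set of cohorts and a rank. Such a list can be interpreted only to the extent that the signal determines it.

Park and MacDonald (2026) show that the list is unique among decompositions whose ranks add up on all $(2^p-1)(2^q-1)$ block submatrices. They also point to a difficulty. In an earlier analysis of the Cancer Genome Atlas (TCGA), a cohort with 30 samples belonged to a module of rank above 30. Rank additivity cannot hold there. It also cannot hold when the total rank of the modules on a platform exceeds its number of features.

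Outside rank additivity, some features of a decomposition come for free. Two large subspaces always intersect, so sharing may reflect only their dimensions. A module of large rank can be rotated so that some of its factors vanish on a small cohort, so an exclusion may be equally empty. We ask the following questions.

- **Q1.** When can two module structures be told apart, and which features of a structure are identifiable?
- **Q2.** Can these features be computed without searching over all candidate modules?
- **Q3.** Does the answer cover the cohort sizes and ranks of a pan-cancer study?

We answer them for generic factors, under one condition per platform (Assumption 1). The supports are arbitrary and the results are not asymptotic. Theorem 1 gives a necessary and sufficient condition for two structures to be indistinguishable. Under either of two further conditions, it shows that the two effects above are the only sources of ambiguity. One of these conditions allows cohorts of any size, and both allow the total rank to exceed the matrix dimensions. Theorem 2 gives algorithms.

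Section 2 describes the model and Section 3 reviews related work. Section 4 constructs the skeleton, and Section 5 states the results. Sections 6 and 7 give examples and consequences for TCGA, and Section 8 concludes. Proofs are in the supplementary materials.

**Notation.** Row groups $i\in[p]$ are called platforms and have $m_i$ features. Column groups $j\in[q]$ are called cohorts and have $n_j$ subjects. We set $m=\sum m_i$ and $n=\sum n_j$. For $B\subseteq[q]$, $\mathbb R^B\subseteq\mathbb R^n$ is the space of vectors supported on the cohorts in $B$, and $n_B$ is its dimension. For a block matrix $\mathbf S$, $\mathbf S_{AB}$ is the submatrix on platforms $A$ and cohorts $B$, and $\mathbf S_{i\cdot}=\mathbf S_{\{i\}[q]}$. The operator norm is $\|\cdot\|$.

## 2 Setup

A *rectangle* is a pair $(A,B)$ of nonempty sets $A\subseteq[p]$ and $B\subseteq[q]$. A *structure* $\Pi$ is a finite multiset of rectangles $(A_l,B_l)$. The model is
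$$
\mathbf Y=\mathbf S+\mathbf E,\qquad \mathbf S=\sum_l u_lv_l^\top ,
$$
where the loading $u_l$ is supported on the platforms in $A_l$ and the score $v_l$ lies in $\mathbb R^{B_l}$. Factors with the same rectangle form a module, whose nominal rank is their number. We write $K$ for the number of modules and put
$$
L_i=\{l:i\in A_l\},\qquad R_i=|L_i|,\qquad r_{ij}=\#\{l: i\in A_l,\ j\in B_l\}.
$$
We call $r_{ij}$ the block rank.

The factors are *generic*: their free entries have a positive joint density. Let $P_\Pi$ be the law of $\mathbf S$. Its null sets do not depend on the density, so we may take the entries to be independent and Gaussian.

Two structures are *equivalent* if their laws have the same null sets. A feature of $\Pi$ is *identifiable* in a class of structures if some function of $\mathbf S$ equals it almost surely under every member of the class. No identifiable feature can separate equivalent structures, even without noise.

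Each platform is declared in advance to be *wide* or *narrow*, and is assigned a subspace $F_i\subseteq\mathbb R^n$ computed from $\mathbf S_{i\cdot}$.

- For a wide platform, $F_i$ is the row space of $\mathbf S_{i\cdot}$.
- For a narrow platform, $F_i$ consists of the vectors whose restriction to every set $J$ of one or two cohorts lies in the row space of $\mathbf S_{\{i\}J}$.

**Assumption 1.** Almost surely, for every platform $i$, the scores $(v_l)_{l\in L_i}$ form a basis of $F_i$.

**Proposition 1.** *A wide platform satisfies Assumption 1 if and only if $\operatorname{rank}(\mathbf S_{i\cdot})=R_i$ almost surely. A narrow platform satisfies it if $r_{ij}\le\min(m_i/2,\,n_j)$ for all $j$.*

A wide platform thus needs a single rank condition, which does not restrict individual cohort sizes. A narrow platform may have $R_i$ much larger than $m_i$.

Little is lost by the condition for wide platforms. If $\operatorname{rank}(\mathbf S_{i\cdot})<m_i$, generic loadings make the row space equal to the span of the scores. One can then choose a basis among these scores and remove platform $i$ from the other factors, which does not change the null sets of $P_\Pi$.

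Some results use one of two further conditions.

- **(P)** Almost surely, the scores indexed by $L_i\cup L_{i'}$ are linearly independent for all $i,i'$.
- **(D)** $r_{ij}<n_j$ for all $i,j$.

For wide platforms, (P) is rank additivity on pairs of full platforms. It permits cohorts with a single subject.

## 3 Related methods

### 3.1 Linked matrix factorization

Uniqueness results for JIVE, AJIVE, SLIDE and BIDIFAC+ rely on orthogonality or linear independence of the components (Lock et al., 2013; Feng et al., 2018; Gaynanova and Li, 2019; Lock et al., 2022). The closest result is Proposition 1 of Park and MacDonald (2026), which recovers module ranks by inclusion–exclusion. It needs no genericity, but both the true decomposition and its competitor must be rank additive on all block submatrices. For generic factors, that hypothesis implies Assumption 1 with wide platforms, and (P).

### 3.2 Zero patterns and generic subspaces

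Identification through zero patterns is classical in factor analysis (Anderson and Rubin, 1956). Cohen and Gillis (2019) and Zheng et al. (2021) give conditions for a sparse factorization to be unique. Sitharam et al. (2016) study local uniqueness with known supports. We describe the whole set of support structures that are indistinguishable from a given one.

Two known theorems lie at the extremes of our setting.

- For one platform, the scores define a transversal matroid, and our skeleton is its maximal presentation. That presentation is unique, as shown by Mason and by Bondy; see Bondy and Welsh (1971) and Bondy (1972).
- For one cohort, the $F_i$ are spans of subsets of generic vectors. Brakensiek et al. (2023) found the dimensions of their intersections.

We give a single argument that recovers both and applies when the two kinds of linkage interact.

Three standard ideas enter the proofs. We differentiate a kernel vector at a point of maximal rank, as in the theory of matrix spaces (Flanders, 1962). We match summands by a trace argument of Krull–Schmidt type. We invert counts one group at a time, as Chakrabarty and Huang (2015) do for coverage functions.

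## 4 Proposed method

### 4.1 The dual linked matrix

Let $\mathbf W_i$ be the orthogonal projection onto $F_i^\perp$, and stack these projections into a $pn\times n$ matrix $\mathbf W$. It is again a linked matrix, with one row group per platform and one column group per cohort. Define
$$
\gamma(A,B)=\operatorname{rank}(\mathbf W_{AB}),\qquad N(A,B)=\mathbb R^B\cap\bigcap_{i\in A}F_i .
$$
Then $\dim N(A,B)=n_B-\gamma(A,B)$. Under $P_\Pi$, the function $\gamma$ is almost surely constant.

A structure $\Pi'$ with rectangles $(A'_t,B'_t)$ *fits* $\mathbf S$ if there are vectors $x_t\in N(A'_t,B'_t)$ such that $(x_t)_{t:\,i\in A'_t}$ is a basis of $F_i$ for every $i$. Solving for the loadings then gives a decomposition of $\mathbf S$ with structure $\Pi'$. The *cost* of $\Pi'$ is
$$
c(\Pi')=\sum_t\gamma(A'_t,B'_t).
$$

### 4.2 The skeleton

Call $(A,B)$ *connected* if
$$
\gamma(A,B)<\gamma(A_1,B)+\gamma(A\setminus A_1,B)\qquad\text{for all }\emptyset\ne A_1\subsetneq A .
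$$
For any rectangle, there is a unique finest partition of $A$ over which $\gamma(\cdot,B)$ is additive (Lemma 1). Its parts are the *components* of $(A,B)$.

The *closure* of $B$ is
$$
\operatorname{cl}_A(B)=\{j:\gamma(A,B\cup\{j\})=\gamma(A,B)\},
$$
and $(A,B)$ is *closed* if $\operatorname{cl}_A(B)=B$.

**Definition 1.** The *skeleton* $\Pi^*$ is obtained by replacing every rectangle $(A_l,B_l)$ of $\Pi$ by the rectangles $(C,\operatorname{cl}_C(B_l))$, one for each component $C$. Here $\gamma$ takes its almost sure value under $P_\Pi$.

Passing to components removes sharing that comes for free. Passing to closures removes exclusions that come for free.

### 4.3 Computation

Call a set $J$ of cohorts *saturated* if some $F_i$ projects onto $\mathbb R^J$. Equivalently, $\gamma(\{i\},[q]\setminus J)=\gamma(\{i\},[q])$ for some $i$. Let $\tau$ be the number of saturated sets, including the empty set.

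Suppose that $q_0$ cohorts are *small*, meaning that $n_j\le\max_i r_{ij}$, and let $h=\lfloor\max_iR_i/\min_jn_j\rfloor$. A saturated set consists of at most $h$ small cohorts, so
$$
\tau\le\min\{2^{q_0},\,(q_0+1)^h\}. \tag{1}
$$

Write $(A',B')\succeq(A,B)$ if $A'\supseteq A$ and $B'\subseteq B$. To *prune* a set of candidate rectangles, first discard those that are not closed. On the remaining set $\mathcal C$, solve the triangular system
$$
n_B-\gamma(A,B)=\sum_{(A',B')\in\mathcal C:\ (A',B')\succeq(A,B)}\mu(A',B'),\qquad (A,B)\in\mathcal C . \tag{2}
$$
Keep the rectangles with $\mu>0$, with multiplicities $\mu$.

> **Algorithm 1** (skeleton under (P))
>
> 1. Form $\mathbf W$, list the saturated sets, and set $\mathcal L=\emptyset$.
> 2. For $s=1,\dots,p$: add to $\mathcal L$ the rectangle $(\{s\},[q])$ and all $(A\cup\{s\},[q])$ with $(A,[q])\in\mathcal L$. Then prune.
> 3. For $s=1,\dots,q$: add to $\mathcal L$ all rectangles $(A,B\setminus(J\cup\{s\}))$ with $(A,B)\in\mathcal L$ and $J\subseteq[s-1]$ saturated. Then prune.
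> 4. Replace the rectangles of $\mathcal L$ as in Definition 1, and return the result.

The algorithm requires neither the number of modules nor an initialization.

### 4.4 Noisy data

Suppose that all platforms are wide, with $R_i\ge1$, and that $\mathbf E$ has independent $\mathcal N(0,1)$ entries, independent of $\mathbf S$. For an error probability $\eta\in(0,1)$, put
$$
\rho_i=\sqrt{m_i}+\sqrt n+\sqrt{2\log(p/\eta)} .
$$
Estimate $F_i$ by the span of the right singular vectors of $\mathbf Y_{i\cdot}$ whose singular values exceed $\rho_i$. Let $\hat\sigma_i$ be the smallest of these singular values, and form $\widehat{\mathbf W}$ from the estimated spaces. We estimate $\gamma(A,B)$ by the number $\hat\gamma(A,B)$ of singular values of $\widehat{\mathbf W}_{AB}$ that exceed
$$
\lambda=\Big(\sum_i\rho_i^2/\hat\sigma_i^2\Big)^{1/2}.
$$

## 5 Theoretical analysis

**Theorem 1 (Classification).** *Let $\Pi$ and $\Pi'$ satisfy Assumption 1. Costs and block ranks below are computed under $\Pi$.*

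1. *The laws $P_\Pi$ and $P_{\Pi'}$ are either equivalent or mutually singular. If $\Pi'$ fits $\mathbf S$ almost surely under $P_\Pi$, then $c(\Pi')\ge c(\Pi)$. The structures are equivalent if and only if $\Pi'$ fits almost surely and $c(\Pi')=c(\Pi)$.*
2. *The skeleton $\Pi^*$ satisfies Assumption 1 and is equivalent to $\Pi$.*
3. *If $\Pi$ and $\Pi'$ are equivalent, the factors of their skeletons can be matched bijectively so that matched factors have the same platform set $A$. Their cohort sets can differ only at cohorts $j$ with $r_{ij}\ge n_j$ for all $i\in A$.*
4. *Suppose that $\Pi$ satisfies (P) or (D), or that $q=1$. Then $\Pi$ and $\Pi'$ are equivalent if and only if they have the same skeleton.*

Only finitely many structures satisfy Assumption 1, because $R_i\le n$. By part 1, a feature is therefore identifiable exactly when it is constant on equivalence classes. Under the conditions of part 4, the skeleton is identifiable and every identifiable feature is a function of it. Those conditions are imposed on $\Pi$ alone, not on the competitor.

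Part 1 also supplies a criterion of parsimony that is computed from the signal. The structures equivalent to the truth are precisely the fitting structures of least cost.

The skeleton of a given structure can be found from one random draw of its scores. In two cases there is also a formula.

**Proposition 2.** *Suppose that Assumption 1 holds.*

1. *Under (P),*
$$
\gamma(A,B)=\min_{B'\supseteq B}\big[\,n_{B'}-\#\{l:A\subseteq A_l,\ B_l\subseteq B'\}\,\big].
$$
2. *If $q=1$, then, with the minimum taken over partitions $\mathcal P$ of $A$,*
$$
\gamma(A,[1])=\min_{\mathcal P}\sum_{C\in\mathcal P}\big[\,n-\#\{l:C\subseteq A_l\}\,\big].
$$

The first formula is of König–Hall type. The second is due to Brakensiek et al. (2023). We include both because they make Definition 1 explicit and follow directly from our lemmas.

Next we give a condition under which the modules of $\Pi$ are determined, and not only those of its skeleton. Call cohort $j$ *large* if $r_{ij}+r_{i'j}<n_j$ for all $i\ne i'$.

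**Corollary 1.** *Under Assumption 1 and (D), every rectangle containing a large cohort has the same multiplicity in all structures that satisfy Assumption 1 and are equivalent to $\Pi$.*

*In particular, declare all platforms narrow and suppose that*
$$
r_{ij}<\tfrac12\min(m_i,n_j)\qquad\text{for all }i,j. \tag{3}
$$
*Then $\Pi$ satisfies Assumption 1, and its law is singular to that of every other structure that does. Algorithm 1 returns $\Pi$ almost surely, in polynomial time. The constant $1/2$ cannot be increased.*

Like the condition of Kruskal (1977) for tensors, (3) asks only small sets of factors to be independent. With $s\times s$ blocks it allows a total rank of nearly $pqs/2$. Rank additivity allows at most $\min(p,q)s$.

**Theorem 2 (Computation).** *Suppose that Assumption 1 holds. The following statements hold almost surely, in exact arithmetic.*

1. *Under (P), Algorithm 1 returns $\Pi^*$ after $O(K(p+q)^2\tau)$ evaluations of $\gamma$. Its running time is polynomial in $m$, $n$ and $\tau$.*
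2. *If $r_{ij}\le(1-\epsilon)n_j$ for all $i,j$ and some $\epsilon>0$, then $\Pi^*$ can be computed from $\mathbf S$ in time $(K/\epsilon+1)^{O(1/\epsilon)}\operatorname{poly}(m,n)$. Condition (P) is not needed.*
3. *Let $1\le h<q$. There are problems with one platform, $q$ equal cohorts and $R_1=hn_1$ on which any deterministic algorithm that sees only $\gamma$ needs at least $\binom qh-1$ evaluations to find $\Pi^*$.*

By (1), part 1 gives polynomial time when $h$ is bounded or when $q_0=O(\log n)$. Part 3 shows that the exponent $h$ in (1) cannot be avoided by methods based on these ranks.

**Proposition 3 (Noise).** *In the setting of Section 4.4, suppose that Assumption 1 and (P) hold. Let $\sigma_i$ be the smallest positive singular value of $\mathbf S_{i\cdot}$. Let $\Delta$ be the minimum of $1$ and all positive singular values of the matrices $\mathbf W_{AB}$. For almost every $\mathbf S$ with*
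$$
\sum_i\rho_i^2/\sigma_i^2\le\Delta^2/16,
$$
*Algorithm 1 run with $\hat\gamma$ returns $\Pi^*$ with conditional probability at least $1-\eta$.*

## 6 Examples

### 6.1 Small cohorts

Take one wide platform with many subjects and a global module of rank 40. Add one factor that is active everywhere except on a cohort of 30 subjects. By Proposition 2, its rectangle has $\gamma=\min(n-31,n-41)=n-41$, the same value as the full rectangle. The exclusion comes for free, and the structure is equivalent to a global module of rank 41.

Now let the factor avoid two cohorts of 30 subjects each. Its rectangle has $\gamma=n-61$, and adding either cohort raises this to $n-41$. Both exclusions remain in the skeleton, although each cohort has fewer subjects than active factors.

### 6.2 Sharing that comes for free

Take one cohort and two platforms with $m_i=n$, each of rank $R$ with $n/2<R<n$. Let them share a module of rank $2R-n$, with all other factors individual. Then
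$$
\gamma(\{1,2\},[1])=2(n-R)=\gamma(\{1\},[1])+\gamma(\{2\},[1]).
$$
The structure is therefore equivalent to two individual modules of rank $R$. This proves that the constant in (3) is sharp.

Sharing can still be identifiable above one half. Take $n=100$ and three platforms of rank 60, with one joint factor and all other factors individual. Any two score spaces meet in 20 dimensions for free. The joint factor nevertheless remains in the skeleton, because $99<3\cdot40$.

### 6.3 Theorem 1.4 needs a condition

Take four wide platforms with $m_i\ge7$, and eight cohorts of one subject each, named $a,a',c,c',x,y,z,z'$. Use the following factors.

- Factors on the cohorts $\{a,x\}$ and $\{y,a'\}$, both active on platforms $\{1,4\}$.
- Factors on $\{c,x\}$ and $\{y,c'\}$, both active on platforms $\{2,3\}$.
- Two factors on $\{x,y\}$, active on platforms $\{1,2\}$ and $\{3,4\}$ respectively.

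Each platform now carries a path through four subjects. Put $z_1=z_2=z$ and $z_3=z_4=z'$. Give platform $i$ one individual factor on each of the three subjects that lie off its path and differ from $z_i$. Finally, add a factor with score $v$ on all four platforms. Its cohort set is $B=\{a,c,z,z'\}$ in $\Pi$ and $\{a',c',z,z'\}$ in $\Pi'$.

Let $\psi_i$ be supported on the path of platform $i$, orthogonal to its three path scores, and normalized by $\psi_i(x)=1$. Then $F_i^\perp$ is spanned by
$$
w_i=\psi_i-\theta_ie_{z_i},\qquad \theta_i=\langle\psi_i,v\rangle/v(z_i).
$$
The shared path factors give
$$
\psi_1(a)=\psi_4(a),\qquad \psi_2(c)=\psi_3(c),\qquad \psi_1(a')\psi_3(c')=\psi_2(c')\psi_4(a').
$$
In both structures, therefore, $\theta_1\theta_3=\theta_2\theta_4$. Given the other factors, $(\theta_1,\theta_2,\theta_3)$ has a law equivalent to Lebesgue measure. Hence $\Pi$ and $\Pi'$ are equivalent.

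Up to scale, exactly one combination $\sum_i\lambda_iw_i$ vanishes on $B$. It has all $\lambda_i\ne0$ and $\lambda_4=-\lambda_1$. Its value at $a'$ is $\lambda_1\{\psi_1(a')-\psi_4(a')\}$, which is nonzero because platforms 1 and 4 use different factors on $\{x,y\}$. Thus $([4],B)$ is connected and its closure omits $a'$. Any factor on all four platforms in the skeleton of $\Pi'$ contains $a'$, so the skeletons differ.

## 7 Implications for the TCGA analysis

Park and MacDonald (2026) fit 302 modules to four platforms and 21 cancer types, and their supplement lists all block ranks $r_{ij}$. We use only that table.

Every listed rank is below $m_i/2$. The tightest case is the protein platform, with ranks up to 87 on 198 features. Every listed rank is also below $0.7n_j$. The tightest case is TGCT, with rank 81 on 118 subjects. For generic factors, the fitted structure thus satisfies Assumption 1 with narrow platforms, condition (D), and the hypothesis of Theorem 2.2 with $\epsilon=0.3$.

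All cohorts except ESCA, LIHC, PAAD and TGCT are large. By Corollary 1, the support and rank of every module containing one of the other 17 cancer types are identifiable. This is a statement about generic signals with the fitted structure. It does not show that the fit is correct.

## 8 Discussion

Under Assumption 1, the ranks of the dual linked matrix decide which fitting structures are indistinguishable from the truth. Under (P) or (D), the skeleton collects everything that can be identified. It can also be applied to a structure fitted by any method, to flag sharing and exclusions that carry no information.

Our results concern supports and ranks. The scores of a module can be perturbed freely within $N(A,B)$, so its score space is unique only if $\dim N(A,B)$ equals its rank. The margin $\Delta$ in Proposition 3 depends on the signal, and we do not claim that the resulting noise level is optimal. Classification without Assumption 1 remains open.

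## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proc. Third Berkeley Symp.*, 5, 111–150.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bondy, J. A. (1972). Presentations of transversal matroids. *J. London Math. Soc.*, 5, 289–292.

Bondy, J. A. and Welsh, D. J. A. (1971). Some results on transversal matroids and constructions for identically self-dual matroids. *Quart. J. Math.*, 22, 435–451.

Brakensiek, J., Gopi, S. and Makam, V. (2023). Generic Reed–Solomon codes achieve list-decoding capacity. *Proc. 55th STOC*.

Chakrabarty, D. and Huang, Z. (2015). Recognizing coverage functions. *SIAM J. Discrete Math.*, 29, 1585–1599.

Cohen, J. E. and Gillis, N. (2019). Identifiability of complete dictionary learning. *SIAM J. Math. Data Sci.*, 1, 518–536.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, I, 317–366.

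Feng, Q., Jiang, M., Hannig, J. and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.*, 166, 241–265.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 37, 10–16.

Gaynanova, I. and Li, G. (2019). Structural learning and integrative decomposition of multi-view data. *Biometrics*, 75, 1121–1132.

Jensen, P. M. and Korte, B. (1982). Complexity of matroid property algorithms. *SIAM J. Comput.*, 11, 184–190.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 18, 95–138.

Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.*, 7, 523–542.

Lock, E. F., Park, J. Y. and Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. *Ann. Appl. Stat.*, 16, 193–215.

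Park, J. Y. and Lock, E. F. (2020). Integrative factorization of bidimensionally linked matrices. *Biometrics*, 76, 61–74.

Park, J. Y. and MacDonald, P. W. (2026). Group-regularized matrix factorization for fast and reliable module discovery in pan-omics pan-cancer studies. arXiv:2608.04826.

Prothero, J., Jiang, M., Hannig, J., Tran-Dinh, Q., Ackerman, A. and Marron, J. S. (2024). Data integration via analysis of subspaces (DIVAS). *TEST*, 33, 633–674.

Sitharam, M., Tarifi, M. and Wang, M. (2016). Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109.

Zheng, L., Riccietti, E. and Gribonval, R. (2021). Identifiability in two-layer sparse matrix factorization. arXiv:2110.01235.

# Supplementary materials

## A Technical proofs

For a structure $\Pi$, let $\Theta\subseteq\prod_l\mathbb R^{B_l}$ be the open set on which every family $(v_l)_{l\in L_i}$ is linearly independent. Let $\phi(v)=F=(F_1,\dots,F_p)$ be the tuple of their spans, a point in a product of Grassmannians. The objects $\mathbf W$, $N$ and $\gamma$, and the notion of fitting, depend only on $F$.

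The matrix $\mathbf W$ is a rational function of $v\in\Theta$. Hence all the ranks $\gamma(A,B)$ attain their maxima simultaneously on an open subset $\Theta^\circ$ of full measure. We call its points *regular*. On $\Theta^\circ$, the orthogonal projection onto each $N(A,B)$ is a smooth rational function of $v$.

The supporting lemmas are in Section A.7. They use the space of *relations*
$$
\Omega(A,B)=\Big\{\omega\in\bigoplus_{i=1}^pF_i^\perp:\ \omega_i=0\text{ for }i\notin A,\quad \sum_i\omega_i\perp\mathbb R^B\Big\}.
$$
For $\zeta\in\mathbb R^p$, we write $\zeta\omega=(\zeta^i\omega_i)_i$.

### A.1 Proof of Proposition 1

The rows of $\mathbf S_{i\cdot}$ lie in the span of its $R_i$ scores. This gives the statement for wide platforms.

Consider a narrow platform. On cohort $j$, the $r_{ij}\le n_j$ active scores have linearly independent restrictions. Hence the scores indexed by $L_i$ are independent. If $|J|\le2$, at most $m_i$ factors meet $\mathbf S_{\{i\}J}$. Their loadings on platform $i$ are therefore independent, and the row space of $\mathbf S_{\{i\}J}$ is the span of their restricted scores. In particular, every score indexed by $L_i$ lies in $F_i$.

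Conversely, let $x\in F_i$. Its restriction to each cohort has a unique expansion in the scores active there. The condition for $J=\{j,j'\}$ forces a factor active on both cohorts to have the same coefficient on both. These common coefficients express $x$ in the scores. $\diamond$

### A.2 Proof of Theorem 1

**Reduction to score spaces.** Let $Q_\Pi$ be the law of $\phi(v)$. Given the scores, the rows of $\mathbf S$ are independent, and those on platform $i$ are nondegenerate Gaussian vectors in the span of its scores. The null sets of the joint law of $(\phi(v),\mathbf S)$ are thus determined by those of $Q_\Pi$. Under Assumption 1, $\phi(v)$ is a function of $\mathbf S$ that does not depend on $\Pi$. It therefore suffices to compare $Q_\Pi$ and $Q_{\Pi'}$. We may assume that the $R_i$ agree, since otherwise $\Pi'$ never fits and the laws are singular.

**Part 1.** Every fiber of $\phi$ is an open subset of the linear space $\prod_lN(A_l,B_l)$. This space is also the kernel of the differential of $\phi$, because $F_i$ is stationary to first order exactly when $\dot v_l\in F_i$ for all $l\in L_i$. So $\phi$ has constant rank
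$$
d=\sum_l\{n_{B_l}-\dim N(A_l,B_l)\}=c(\Pi)
$$
on $\Theta^\circ$. Its image $\mathcal M=\phi(\Theta^\circ)$ is a semialgebraic set of dimension $d$. By the constant rank theorem, $Q_\Pi$ has the same null sets as $d$-dimensional Hausdorff measure on $\mathcal M$. We use primes for the corresponding objects of $\Pi'$.

We claim that $\Pi'$ fits $\phi(v)$ either for almost all regular $v$ or for none. Project arbitrary vectors $z_t\in\mathbb R^n$ onto $N(A'_t,B'_t)$, and multiply the Gram determinants of the projections over the platforms. The product is a continuous rational function of $(v,z)$. The structure $\Pi'$ fits $\phi(v)$ exactly when this function is nonzero for some $z$. The claim follows.

If $\Pi'$ never fits, then $\mathcal M$ is disjoint from $\phi'(\Theta')$, and the laws are singular.

Otherwise $\mathcal M\cap\phi'(\Theta')$ has dimension $d$. Over each of its points, the fiber of $\phi'$ has dimension
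$$
\sum_t\{n_{B'_t}-\gamma(A'_t,B'_t)\}=\dim\Theta'-c(\Pi').
$$
For a semialgebraic map whose nonempty fibers have equal dimension, the dimension of the domain is that of the image plus that of a fiber. This follows from semialgebraic triviality (Bochnak et al., 1998, Theorem 9.3.2). Therefore
$$
\dim\,(\phi')^{-1}(\mathcal M)=\dim\Theta'+c(\Pi)-c(\Pi'). \tag{4}
$$
In particular $c(\Pi')\ge c(\Pi)$. If the inequality is strict, then $Q_{\Pi'}(\mathcal M)=0$, and the laws are singular.

If the costs are equal, the set in (4) has positive measure. The two structures then have the same almost sure function $\gamma$, and hence $d'=d$. Also, $\Pi$ fits $\phi'(v')$ with positive probability, and so almost surely, by the claim with the roles exchanged. It follows that both laws give full mass to $\mathcal M\cap\mathcal M'$. Both are equivalent to $d$-dimensional Hausdorff measure on this set, and hence to each other.

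**Part 2.** The comparison of $Q_\Pi$ and $Q_{\Pi'}$ used nothing about $\Pi'$ except that $\Theta'$ is nonempty. Apply it to $\Pi^*$. Giving each piece $(C,\operatorname{cl}_C(B_l))$ the score $v_l$ shows that $\Pi^*$ fits. Its cost is $c(\Pi)$, because
$$
\sum_C\gamma(C,\operatorname{cl}_C(B_l))=\sum_C\gamma(C,B_l)=\gamma(A_l,B_l).
$$
Thus $Q_{\Pi^*}$ and $Q_\Pi$ are equivalent, and so are the joint laws of the score spans and $\mathbf S$. Assumption 1 therefore passes to $\Pi^*$.

**Part 3.** The two structures and their two skeletons have the same almost sure function $\gamma$. Choose generic scores for $\Pi$ whose tuple $F$ lies in $\mathcal M\cap\mathcal M'$, and choose scores for $\Pi'$ with the same $F$. Copy each score to the pieces of its rectangle. This gives scores for both skeletons. They are regular points, since regularity depends only on $F$.

From now on, $l$ and $t$ index the factors of the two skeletons. Write $\Omega_l=\Omega(A_l,B_l)$ and $\Omega'_t=\Omega(A'_t,B'_t)$. All these rectangles are connected and closed, by Lemma 1.

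On platform $i$ we have two bases of $F_i$. Write
$$
v'_t=\sum_l\xi^i_{lt}v_l\quad(i\in A'_t),\qquad v_l=\sum_t\chi^i_{tl}v'_t\quad(i\in A_l),
$$
with both coefficients set to zero unless $i\in A_l\cap A'_t$. Lemma 2, applied to each skeleton in turn, gives
$$
\xi_{lt}\Omega'_t\subseteq\Omega_l,\qquad \chi_{tl}\Omega_l\subseteq\Omega'_t. \tag{5}
$$
The coordinatewise product $\xi_{lt}\chi_{tl}$ therefore preserves both spaces. By Lemma 1, it is constant on $A_l$ and constant on $A'_t$. It vanishes off their intersection. So either it is zero, or $A_l=A'_t$ and it is a nonzero constant there. Let $\pi_{lt}$ be this constant, with $\pi_{lt}=0$ in the first case.

On each platform, the two changes of basis are inverse to each other. Taking diagonal entries of their products gives
$$
\sum_l\pi_{lt}=1\quad\text{for all }t,\qquad \sum_t\pi_{lt}=1\quad\text{for all }l. \tag{6}
$$
Suppose that rectangles are given labels such that $\pi_{lt}\ne0$ implies equal labels. Sum $\pi_{lt}$ over the pairs with a given label. By (6), the two skeletons contain equally many factors with that label.

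Let $J_A=\{j:r_{ij}<n_j\text{ for some }i\in A\}$, and label $(A,B)$ by $(A,B\cap J_A)$. Suppose that $\pi_{lt}\ne0$, so that $A_l=A'_t=A$. Let $i\in A$ and $r_{ij}<n_j$. There is then a nonzero $w\in F_i^\perp\cap\mathbb R^{\{j\}}$. The tuple with $w$ in position $i$ and zeros elsewhere lies in $\Omega(A,B)$ exactly when $j\notin B$. Since $\xi^i_{lt}$ and $\chi^i_{tl}$ are nonzero, (5) shows that this tuple lies in $\Omega_l$ if and only if it lies in $\Omega'_t$. The labels therefore agree, which proves part 3.

**Part 4.** Structures with the same skeleton are equivalent by part 2. Under (D), or when $q=1$, the converse follows from part 3.

Under (P), the expansions of $v'_t$ on any two platforms in $A'_t$ assign the same coefficient to each original score of $\Pi$. If $\pi_{lt}\ne0$, then $\xi_{lt}$ is thus a nonzero constant on $A_l=A'_t$, and so is $\chi_{tl}$. By (5), $\Omega_l=\Omega'_t$. Both rectangles are closed, so $B_l=B'_t$ by Lemma 1. Now apply (6) with each rectangle as its own label. $\diamond$

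### A.3 Proof of Proposition 2

Assume (P), and let $(A,B)$ be closed. We show that
$$
N(A,B)=\operatorname{span}\{v_l:A\subseteq A_l,\ B_l\subseteq B\}. \tag{7}
$$
One inclusion is clear. Let $x\in N(A,B)$ have coefficient vectors $\xi_l$ as in Lemma 2. By (P), each $\xi_l$ is constant on $A$. If the constant is nonzero, then $A\subseteq A_l$, and Lemma 2 gives $\Omega(A,B)\subseteq\Omega(A,B_l)$. Hence $B_l\subseteq\operatorname{cl}_A(B)=B$. This proves (7).

For any $B'\supseteq B$,
$$
\gamma(A,B)\le\gamma(A,B')\le n_{B'}-\#\{l:A\subseteq A_l,\ B_l\subseteq B'\}.
$$
By (7), both inequalities are equalities for $B'=\operatorname{cl}_A(B)$. This proves part 1.

Now let $q=1$, and let $(C,[1])$ be connected. For $x\in N(C,[1])$, Lemma 2 shows that each $\xi_l$ preserves $\Omega(C,[1])$. It is therefore constant on $C$, and it vanishes unless $C\subseteq A_l$. Hence $\gamma(C,[1])=n-\#\{l:C\subseteq A_l\}$. For an arbitrary set $C$, the right side is an upper bound. Every partition of $A$ thus bounds $\gamma(A,[1])$ from above, and the partition into components attains it. $\diamond$

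### A.4 Proof of Corollary 1

Under (D), there is a nonzero vector in $F_i^\perp\cap\mathbb R^{\{j\}}$ for all $i,j$. So every rectangle is closed.

Let $j\in B$ be large, and let $i\ne i'$ belong to $A$. Some nonzero $w\in\mathbb R^{\{j\}}$ is orthogonal to both $F_i$ and $F_{i'}$. The tuple with entries $w$ and $-w$ in positions $i$ and $i'$ lies in $\Omega(A,B)$, but the tuple with the single entry $w$ does not. Hence $i$ and $i'$ are in the same component, and $(A,B)$ is connected.

Both properties depend only on $\gamma$, which equivalent structures share. For every equivalent structure, passing to the skeleton therefore preserves the multiplicity of each rectangle containing a large cohort. Theorem 1.4 gives the first claim.

Under (3), Assumption 1 holds by Proposition 1, condition (D) holds, and every cohort is large. So $\Pi=\Pi^*$ is alone in its equivalence class, and Theorem 1.1 gives singularity. On each cohort, the active scores indexed by $L_i\cup L_{i'}$ have independent restrictions, so (P) holds. Finally $\tau=1$, and Theorem 2.1 applies. Sharpness was shown in Section 6.2. $\diamond$

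### A.5 Proof of Theorem 2

**Part 1.** We claim that after round $s$, the list $\mathcal L$ with its multiplicities is the multiset
$$
\{(A_l\cap[s],[q]):A_l\cap[s]\ne\emptyset\}\quad\text{in step 2},\qquad \{(A_l,B_l^{s})\}\quad\text{in step 3},
$$
where $B_l^s=\operatorname{cl}_{A_l}(B_l\cup\{s+1,\dots,q\})$. System (2) has a unique solution. It is therefore enough to check that the claimed rectangles are candidates and that their multiplicities solve (2). In step 2, the first fact is immediate and the second follows from (7).

In step 3, $B_l^{s-1}=\operatorname{cl}_{A_l}(B_l^s\cup\{s\})$. If $s\in B_l^s$, the two sets are equal. Otherwise let
$$
J=B_l^{s-1}\setminus(B_l^s\cup\{s\})\subseteq[s-1].
$$
Removing $J$ from $B_l^{s-1}$ leaves $\gamma(A_l,\cdot)$ unchanged, so it lowers $\dim N$ by $n_J$. Thus $N(A_l,B_l^{s-1})$ projects onto $\mathbb R^J$, and $J$ is saturated. In both cases $(A_l,B_l^s)$ is a candidate.

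Let $(A,B)$ be a closed candidate. It has $B\supseteq\{s+1,\dots,q\}$. If $A\subseteq A_l$ and $B_l\subseteq B$, then
$$
B_l^s\subseteq\operatorname{cl}_{A_l}(B)\subseteq\operatorname{cl}_A(B)=B.
$$
Conversely, $B_l\subseteq B_l^s$. So (7) says that the claimed multiplicities solve (2).

Step 3 ends with the rectangles $(A_l,\operatorname{cl}_{A_l}(B_l))$. They have the same relation spaces as the $(A_l,B_l)$, so step 4 returns $\Pi^*$.

It remains to count evaluations of $\gamma$.

- Subsets of saturated sets are saturated, so they can be listed with $O(pq\tau)$ evaluations.
- A pruned list has at most $K$ distinct members. Each round has $O(K\tau)$ candidates, and each candidate needs $O(q)$ evaluations.
- Components can be found by adding platforms one at a time. By Lemma 1, each old component either remains a component or joins the new platform, and one additivity test decides which. Step 4 thus uses $O(K(p^2+pq))$ evaluations.

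This gives the stated bound.

**Part 2.** Apply part 1 to each platform separately. There are no saturated cohorts and every rectangle is closed, so this yields all the sets $B_l$. Fix one of them and call it $B$.

On each cohort, the active scores of platform $i$ have independent restrictions. Hence $N(\{i\},B)$ is spanned by the $v_l$ with $l\in L_i$ and $B_l\subseteq B$. Likewise, the space
$$
F_i^-=\sum_{j\in B}N(\{i\},B\setminus\{j\})
$$
is spanned by those with $B_l\subsetneq B$.

Let $(A,B)$ be connected, $i\in A$ and $x\in N(A,B)$. If $B_l=B$, Lemma 2 shows that $\xi_l$ preserves $\Omega(A,B)$. It is then constant on $A$, and zero unless $A\subseteq A_l$. Consequently
$$
\dim\{N(A,B)+F_i^-\}-\dim F_i^-=\#\{l:A\subseteq A_l,\ B_l=B\}. \tag{8}
$$
Moreover, $\gamma(\{i\},B)\ge n_B-\sum_{j\in B}r_{ij}\ge\epsilon n_B$. Since $\gamma$ is additive over components and at most $n_B$, every rectangle with cohort set $B$ has at most $1/\epsilon$ components.

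For $s=1,\dots,p$, we compute the multiset $\mathcal L_s$ of components of $(A_l\cap[s],B)$, over all $l$ with $B_l=B$. It has at most $K/\epsilon$ distinct members. By Lemma 1, each member either belongs to $\mathcal L_{s-1}$ or is the union of $\{s\}$ with at most $1/\epsilon$ members of $\mathcal L_{s-1}$. List these candidates and keep the connected ones.

A connected subset of $A_l\cap[s]$ lies in exactly one of its components. So (8) counts the members of $\mathcal L_s$ that contain a given candidate $A$. This triangular system determines $\mathcal L_s$. The final multiset $\mathcal L_p$ is the part of $\Pi^*$ with cohort set $B$. The running time follows from the number of candidates.

**Part 3.** We use the standard device of hiding one dependent set in a uniform matroid (Jensen and Korte, 1982). Let the platform be wide, with $m_1\ge R=hn_1$. For each $Z\subseteq[q]$ with $|Z|=h$, take $R-1$ global factors and one factor on the cohorts $Z^{\mathsf c}$. By Proposition 2,
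$$
\gamma(\{1\},B)=\min\{n_B,\ n-R,\ n_{B\cup Z^{\mathsf c}}-1\}.
$$
This equals $\min(n_B,n-R)$ except at $B=Z^{\mathsf c}$. Different sets $Z$ give different functions $\gamma$, hence inequivalent structures and different skeletons. An evaluation that returns $\min(n_B,n-R)$ excludes at most one $Z$. So $\binom qh-1$ evaluations are needed in the worst case. $\diamond$

### A.6 Proof of Proposition 3

An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). With probability at least $1-\eta$, therefore, $\|\mathbf E_{i\cdot}\|\le\rho_i$ for all $i$. We work on this event.

The hypothesis gives $\sigma_i\ge4\rho_i$. By Weyl's inequality, exactly $R_i$ singular values are retained, and $\hat\sigma_i\ge3\sigma_i/4$. Since $\mathbf S_{i\cdot}\mathbf W_i=0$,
$$
\rho_i\ge\|\mathbf Y_{i\cdot}\mathbf W_i\|\ge\hat\sigma_i\|(\mathbf I-\widehat{\mathbf W}_i)\mathbf W_i\|=\hat\sigma_i\|\widehat{\mathbf W}_i-\mathbf W_i\|.
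$$
The equality holds because the two projections have equal rank. Hence $\|\widehat{\mathbf W}-\mathbf W\|\le\lambda\le\Delta/3$.

In every submatrix $\mathbf W_{AB}$, zero singular values thus move to at most $\lambda$, while positive ones stay at least $2\Delta/3>\lambda$. So $\hat\gamma=\gamma$, and Theorem 2.1 applies. $\diamond$

### A.7 Supporting lemmas

**Lemma 1.** *Fix $F$ and a rectangle $(A,B)$.*

1. *There is a unique finest partition of $A$ over which $\gamma(\cdot,B)$ is additive. A vector $\zeta$ satisfies $\zeta\Omega(A,B)\subseteq\Omega(A,B)$ if and only if it is constant on each part. Each part is connected, and every connected subset of $A$ lies in one part.*
2. *We have $j\in\operatorname{cl}_A(B)$ if and only if $\sum_i\omega_i$ vanishes on cohort $j$ for all $\omega\in\Omega(A,B)$. Thus $\Omega(A,\operatorname{cl}_A(B))=\Omega(A,B)$, and a closed $B$ is determined by $\Omega(A,B)$. The operator $\operatorname{cl}_A$ is monotone and idempotent, and $\operatorname{cl}_{A'}(B)\subseteq\operatorname{cl}_A(B)$ for $A'\supseteq A$.*

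*In particular, every rectangle of a skeleton is connected and closed.*

**Proof.** The map $\omega\mapsto(\sum_i\omega_i)|_B$ on $\bigoplus_{i\in A}F_i^\perp$ has rank $\gamma(A,B)$ and kernel $\Omega(A,B)$. Hence
$$
\dim\Omega(A,B)=\sum_{i\in A}\dim F_i^\perp-\gamma(A,B). \tag{9}
$$
So $\gamma$ is additive over a partition exactly when $\Omega(A,B)$ is the direct sum of the relation spaces of its parts. This holds exactly when the indicator of every part preserves $\Omega(A,B)$.

The functions on $A$ that preserve $\Omega(A,B)$ form an algebra containing the constants. Such an algebra consists of all functions constant on the parts of some partition, and this is the required partition. A further splitting of a part would refine it, so each part is connected. For $C\subseteq A$, the indicator of a part also preserves $\Omega(C,B)$. It is therefore constant on $C$ when $(C,B)$ is connected. This proves part 1.

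By (9), $j\in\operatorname{cl}_A(B)$ exactly when $\Omega(A,B\cup\{j\})=\Omega(A,B)$, which is the stated criterion. Equivalently, the columns of $\mathbf W_{A\{j\}}$ lie in the column space of $\mathbf W_{AB}$. This description gives monotonicity and idempotence, and it is preserved when rows are deleted. This proves part 2.

Closure leaves the relation space unchanged, so it preserves connectedness. This gives the last assertion. $\diamond$

**Lemma 2.** *Let $v$ be a regular point of a structure, let $(A,B)$ be any rectangle, and let $x\in N(A,B)$. For $i\in A$, write $x=\sum_{l\in L_i}\xi_l^iv_l$, and set $\xi_l^i=0$ for $i\notin A\cap A_l$. Then, for every $l$,*
$$
\xi_l\,\Omega(A,B)\subseteq\Omega(A\cap A_l,B_l).
$$

**Proof.** Choose arbitrary $\dot v_l\in\mathbb R^{B_l}$ and put $v(s)=v+s\dot v$. For small $s$, this point is regular. The projection $x(s)$ of $x$ onto the corresponding space $N(A,B)$ is then a smooth curve in $\mathbb R^B$ with $x(0)=x$. For $i\in A$, its coefficients in the basis $(v_l(s))_{l\in L_i}$ are smooth. Differentiating at $s=0$ gives
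$$
\dot x-\sum_l\xi_l^i\dot v_l\in F_i .
$$
Let $\omega\in\Omega(A,B)$. Take the inner product with $\omega_i\in F_i^\perp$ and sum over $i\in A$. Since $\dot x\in\mathbb R^B$,
$$
0=\Big\langle\sum_i\omega_i,\ \dot x\Big\rangle=\sum_l\Big\langle\sum_i\xi_l^i\omega_i,\ \dot v_l\Big\rangle .
$$
The $\dot v_l$ are arbitrary, so $\sum_i\xi_l^i\omega_i\perp\mathbb R^{B_l}$ for every $l$. This is the assertion. $\diamond$
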